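\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Trading Time for Volume in Learning Confidence Sets\\ against Unions of Many Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Learning a small set that captures a prescribed fraction of an arbitrary distribution is a basic task in uncertainty quantification. A natural benchmark is the smallest union of $k$ Euclidean balls in $\mathbb{R}^d$ whose coverage exceeds the target by $\gamma$. The best published polynomial-time guarantee loses a factor $\exp(d^{1/2+o(1)})$ in volume, with $k$ and $\gamma$ held constant. We study the trade-off between time and volume when $k$ and $1/\gamma$ may be large. First, for every integer $t\geq1$, the factor $\exp(O(t(k/\gamma)^{1/t}))$ is attainable in time $(2d)^{O(t)}\poly(k/\gamma)$. Against polynomially many balls, polynomial time therefore suffices for the factor $\exp(d^{\zeta})$, for every fixed $\zeta>0$. Second, the loss in volume can be removed entirely in time $(2d)^{\poly(\log k,1/\gamma)}$, which is quasi-polynomial in the number of balls. Third, a statistical query lower bound has the same form as the first result, up to a factor $\log d$ in the exponent. In that model, it rules out both a polynomial-time factor $\exp(d^{o(1)})$ and a polynomial-time version of the second result. The algorithms rest on a semidefinite relaxation of the convex hull of the unknown centers, whose neighborhoods have provably small volume.
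\end{abstract}

\section{Introduction and Preliminaries}

This paper deals with learning a confidence set, that is, a set of small volume containing a prescribed fraction of an unknown distribution. Such sets are used in support estimation, anomaly detection and conformal prediction. To describe the problem, let $\D$ be an arbitrary probability distribution on $\mathbb{R}^d$, let $x_1,\dots,x_n$ be independent observations from it, and let $\D_n$ be their empirical distribution. We write $B(\mu,R)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball, and $\mathcal{U}_k$ for the family of unions of at most $k$ balls. The balls may overlap and may have different radii. Given a coverage level $\delta>0$ and a slack $\gamma>0$ with $\delta+\gamma\leq1$, the benchmark is
\begin{align*}
\OPT=\inf\{\vol(U):\ U\in\mathcal{U}_k,\ \D(U)\geq\delta+\gamma\}.
\end{align*}
We say that a learner has \textit{volume ratio} $\Gamma$ if, for every $\D$, with probability at least $0.9$ it returns a set $S$ such that
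\begin{align*}
\D(S)\geq\delta\qquad\text{and}\qquad\vol(S)\leq\Gamma\cdot\OPT.
\end{align*}
The set $S$ need not belong to $\mathcal{U}_k$. Note that $\Gamma$ compares the volumes themselves, rather than their $d$-th roots. Running times count arithmetic operations on real numbers. Convex programs are only required to be solved up to an additive error, by the ellipsoid method \cite{GLS}.

The statistical side of this problem is classical \cite{EM,Polonik,SN}. Since $\mathcal{U}_k$ has small VC dimension, minimizing the volume subject to an empirical coverage constraint succeeds with polynomially many observations. The difficulty is computational.

\subsection{Unions of Balls: A Computational Benchmark for Confidence Sets}

For a single ball, core-sets \cite{BHI} give the ratio $\exp(\widetilde O(d/\log d))$ in polynomial time. The formulation above is due to Gao, Shan, Srinivas and Vijayaraghavan \cite{GSSV}. They showed that finding a \textit{ball} within a factor $\exp(d^{1-\zeta})$ of the smallest one with the same coverage is NP-hard, whereas an ellipsoid with ratio $\exp(O(d^{1/2+o(1)}/(\gamma\delta)))$ can be found in polynomial time. For constant $k$, $\delta$ and $\gamma$, they extended the ratio $\exp(d^{1/2+o(1)})$ to $\mathcal{U}_k$. A later study \cite{GSSV2} competes with ellipsoids of bounded condition number. These works do not determine the best ratio available to an efficient learner. The question is especially pressing when $k$ grows with $d$, as it must if the benchmark is to describe a distribution with many modes. Each ball then carries little mass, and once $\gamma\delta\leq d^{-1/2}$ the single-ball bound above is no better than the elementary ratio $2^{O(d)}$.

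A related line of work concerns list-decodable mean estimation. Charikar, Steinhardt and Valiant \cite{CSV} give each observation its own parameter, confine the parameters to an ellipsoid of small trace, and re-center at geometrically decreasing scales. With moments of order $2t$, a component of mass $\alpha$ can be located to within about $\alpha^{-O(1/t)}$ \cite{DKS18,KSS}; see also \cite{HL}. All of these results assume moment bounds on the component. No such bounds hold for the points of an arbitrary distribution that happen to lie in a ball, and these points need not determine its center.

\subsection{New Results Established in This Study}

We establish three results. First, for every integer $t\geq1$, the ratio $\exp(O(t(k/\gamma)^{1/t}))$ is attainable in time $(2d)^{O(t)}\poly(k/\gamma)$. This improves on $\exp(d^{1/2+o(1)})$ in polynomial time even when $k$ and $1/\gamma$ are arbitrary polynomials in $d$. Second, the ratio $1$ is attainable in time $(2d)^{\poly(\log k,1/\gamma)}$. Third, in a wide range of parameters, statistical query algorithms of complexity $d^{t/8}$ must lose a factor $\exp(\Omega(t(k/\gamma)^{1/t}/\log d))$.

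Both algorithms use a procedure that we call \textit{Moment Hull Covering} (MHC). Its per-observation parameters, rank-one comparison argument and re-centering follow \cite{CSV}, and its use of higher pseudo-moments follows \cite{KSS,HL}. The new ingredient is a volume estimate that takes the place of all assumptions on the data. It shows that almost every observation in a ball either points to the center of that ball or falls in a computable set of negligible volume.

Section \ref{sec:mhc} introduces and analyzes MHC. Section \ref{sec:tradeoff} presents the trade-off, with the polynomial-time result in Section \ref{sec:poly}, the lossless result in Section \ref{sec:exact}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:conclusion} lists open questions. The two longer proofs are given in the appendix.

\section{MHC: A Convex Relaxation with Volume Control}\label{sec:mhc}

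In this section the data are scaled so that the balls of interest have radius $\sqrt d$, and $v=\omega_dd^{d/2}$ denotes their volume. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb{S}^{d-1}$. For every integer $l\geq1$,
\begin{align}\label{eq:moments}
\int\theta_1^{2l}\dd\sigma(\theta)=\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\leq\frac{(2l-1)!!}{d^l}\leq\Big(\frac ld\Big)^l.
\end{align}
Urysohn's inequality \cite{Schneider} states that a nonempty bounded convex set $K$ satisfies
\begin{align}\label{eq:urysohn}
\vol(K)\leq\omega_d\Big(\int\sup_{x\in K}\langle x,\theta\rangle\dd\sigma(\theta)\Big)^d.
\end{align}

Fix an integer $t\geq1$. Let $\phi(\xi)$ be the vector of monomials of degree exactly $t$ in $\xi\in\mathbb{R}^d$, scaled so that $\langle\phi(\xi),\phi(\theta)\rangle=\langle\xi,\theta\rangle^t$. A \textit{pseudo-expectation} is a linear functional $\pE$ on polynomials in $\xi$ of degree at most $2t$, such that $\pE1=1$ and $\pE p^2\geq0$ whenever $\deg p\leq t$.

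\begin{definition}[Moment Hull]
The moment hull of a positive semidefinite matrix $M$, and its cost, are
\begin{align*}
\mathcal{C}_M=\big\{\pE\xi:\ \pE\,\phi(\xi)\phi(\xi)^\top\preceq M\big\},\qquad
\mathcal{T}(M)=\frac{\int\phi(\theta)^\top M\phi(\theta)\dd\sigma(\theta)}{\int\theta_1^{2t}\dd\sigma(\theta)},
\end{align*}
where $\pE$ ranges over pseudo-expectations.
\end{definition}

The set $\mathcal{C}_M$ is convex and contains the origin. The condition $w\in\mathcal{C}_M$ is a semidefinite constraint of size $(2d)^{O(t)}$, jointly in $w$, $M$ and the auxiliary variable $\pE$. Evaluation at a point $u$ is a pseudo-expectation, so the matrix $M'=M+\phi(u)\phi(u)^\top$ satisfies
\begin{align}\label{eq:rankone}
\mathcal{C}_{M'}\supseteq\operatorname{conv}(\mathcal{C}_M\cup\{u\}),\qquad\mathcal{T}(M')=\mathcal{T}(M)+\|u\|^{2t}.
\end{align}
Thus any $k$ points of the unit ball lie in a moment hull of cost at most $k$. The next lemma shows that the cost enters the logarithm of the volume only through its $2t$-th root.

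\begin{lemma}\label{lem:volume}
For $a,s\geq0$, the set $E=\{x:\|x-w\|^2\leq d-s\text{ for some }w\in a\mathcal{C}_M\}$ satisfies
\begin{align*}
\vol(E)\leq v\exp\Big(-\frac s2+a\sqrt t\,\mathcal{T}(M)^{1/(2t)}\Big).
\end{align*}
\end{lemma}

\begin{proof}
We may assume $s\leq d$, since otherwise $E$ is empty. Let $w=\pE\xi\in\mathcal{C}_M$ and $m=\langle w,\theta\rangle$. The univariate polynomial $y^{2t}-m^{2t}-2tm^{2t-1}(y-m)$ is nonnegative and hence a sum of squares. Substituting $y=\langle\xi,\theta\rangle$ and applying $\pE$ gives
\begin{align*}
\langle w,\theta\rangle^{2t}\leq\pE\langle\xi,\theta\rangle^{2t}\leq\phi(\theta)^\top M\phi(\theta).
\end{align*}
The set $E$ is the Minkowski sum of $a\mathcal{C}_M$ and a ball. By Jensen's inequality and \eqref{eq:moments},
\begin{align*}
\int\sup_{x\in E}\langle x,\theta\rangle\dd\sigma
\leq\sqrt{d-s}+a\sqrt{\frac td}\,\mathcal{T}(M)^{1/(2t)}
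\leq\sqrt d\,\Big(1+\frac{-s/2+a\sqrt t\,\mathcal{T}(M)^{1/(2t)}}{d}\Big).
\end{align*}
The claim follows from \eqref{eq:urysohn}.
\end{proof}

We now use moment hulls to refine a rough center. From here on, $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:step}
Let points $(x_i)_{i\in I}$, a center $c$, and numbers $\epsilon\in(0,1/2]$ and $r>0$ with $r^2\geq C_0t\epsilon^{-1/t}$ be given. In time polynomial in $|I|$, $(2d)^t$ and $1/\epsilon$, one can compute vectors $(y_i)_{i\in I}$ and a set $E$ with $\vol(E)\leq ve^{-r^2/2400}$, and mark some of the points in $E$ as \textit{absorbed}, so that the following holds. For every $\mu\in B(c,r)$, all but at most $\epsilon|I|$ of the non-absorbed points in $B(\mu,\sqrt d)$ satisfy
\begin{align}\label{eq:step}
\|y_i-\mu\|\leq r/10\qquad\text{and}\qquad\big|\|x_i-c\|^2-d\big|\leq3r^2.
\end{align}
\end{lemma}

\begin{proof}
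Translate so that $c=0$, and put $s=r^2/600$ and $\lambda=10^{-4}\epsilon$. Define the convex losses
\begin{align*}
\ell_i(y)=\frac{(\|x_i-y\|^2-d+2s)_+}{(\|x_i\|^2-d)_++r^2}.
\end{align*}
Compute a feasible solution, optimal to within $\lambda$, of
\begin{align}\label{eq:program}
\min_{M\succeq0,\ (y_i)}\ \frac1{|I|}\sum_{i\in I}\ell_i(y_i)+\lambda\mathcal{T}(M)
\qquad\text{subject to}\quad y_i\in r\mathcal{C}_M,\quad\|y_i\|\leq r.
\end{align}
The ellipsoid method applies, since Gaussian moments give a strictly feasible point and a bound on $\mathcal{T}(M)$ bounds all the variables. Let
\begin{align*}
E=\{x:\|x-w\|^2\leq d-s\text{ for some }w\in2r\mathcal{C}_M\}.
\end{align*}
Mark $x_i$ as absorbed if $\|x_i-jy_i\|^2\leq d-s$ for some $j\in\{0,1,2\}$. Such points lie in $E$.

We have $\ell_i(0)\leq1$, so the zero solution has value at most $1$. It follows that $\mathcal{T}(M)\leq2/\lambda$. By Lemma \ref{lem:volume},
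\begin{align*}
\vol(E)\leq v\exp\Big(-\frac{r^2}{1200}+\frac{300\,r^2}{\sqrt{C_0}}\Big)\leq ve^{-r^2/2400}.
\end{align*}

Fix $\mu$ with $\|\mu\|\leq r$. Consider a non-absorbed point $x_i\in B(\mu,\sqrt d)$, and put $b_i=\|x_i-y_i\|^2-d$, so that $b_i>-s$. The identity $\|x_i\|^2+\|x_i-2y_i\|^2=2\|x_i-y_i\|^2+2\|y_i\|^2$ yields
\begin{align}\label{eq:shell}
-s<\|x_i\|^2-d<2b_i+2r^2+s.
\end{align}
Call this point \textit{bad} if $b_i>s$ or $\|y_i-\mu\|^2>6s$. If it is not bad, then it satisfies \eqref{eq:step}, by \eqref{eq:shell} and because $6s=r^2/100$. It remains to count the bad points.

Add $\phi(\mu/r)\phi(\mu/r)^\top$ to $M$, and replace $y_i$ by $(y_i+\mu)/2$ for each bad point. By \eqref{eq:rankone}, the new solution is feasible and its penalty has grown by at most $\lambda$. Since $\|x_i-\mu\|^2\leq d$,
\begin{align*}
\Big\|x_i-\frac{y_i+\mu}2\Big\|^2-d\leq\frac{b_i}2-\frac{\|y_i-\mu\|^2}4.
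\end{align*}
For a bad point, the numerator of $\ell_i$ therefore decreases by at least
\begin{align*}
\min\Big\{b_i+2s,\ \frac{b_i}2+\frac{\|y_i-\mu\|^2}4\Big\}\geq\frac12\max\{b_i,s\}.
\end{align*}
By \eqref{eq:shell}, its denominator is at most $2\max\{b_i,s\}+4r^2\leq2402\max\{b_i,s\}$. The loss of each bad point thus decreases by more than $1/5000$. The objective in \eqref{eq:program} cannot decrease by more than $\lambda$, so there are at most $5000\cdot2\lambda|I|=\epsilon|I|$ bad points.
\end{proof}

Testing whether a new point belongs to $E$ is a semidefinite program, which can be solved to any prescribed precision. Finite precision causes no loss, because the same calculation gives the volume bound of Lemma \ref{lem:step} for the $d^{-1/2}$-neighborhood of $E$.

MHC applies Lemma \ref{lem:step} at decreasing scales. It regroups the points at every scale, which keeps the number of centers small.

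\begin{theorem}\label{thm:mhc}
Let $x_1,\dots,x_n$ be arbitrary points, let $\epsilon\in(0,1/2]$, and put $r=(C_0t\epsilon^{-1/t})^{1/2}$. In time polynomial in $n$, $(2d)^t$ and $1/\epsilon$, one can compute a set $E$ with $\vol(E)\leq\epsilon v$, mark some of the points in $E$ as absorbed, and compute at most $1/\epsilon$ shells
\begin{align*}
\Omega_l=\big\{x:\big|\|x-c_l\|^2-d\big|\leq3r^2\big\},
\end{align*}
so that the following holds. For every $\mu\in\mathbb{R}^d$, all but at most $4\epsilon n$ of the points in $B(\mu,\sqrt d)$ are absorbed or lie in a shell $\Omega_l$ with $\|c_l-\mu\|\leq r$. The set $E$ is a union of at most $2\sqrt d/\epsilon$ translates of sets of the form in Lemma \ref{lem:volume}.
\end{theorem}

\begin{proof}
Put $r_j=2^jr$ and $\epsilon_j=2^{-j}\epsilon$, and let $J\geq0$ be the least integer with $r_J\geq5\sqrt d$. Then $2^J\leq\sqrt d$, and
\begin{align}\label{eq:scales}
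r_j^2\geq C_0t\epsilon_j^{-1/t}\geq C_0\log(1/\epsilon_j).
\end{align}
Initially all points are active and have the estimates $y_i=x_i$. For $j=J,J-1,\dots,0$, carry out the following two steps.
\begin{enumerate}
\item Start with all active points unassigned. While some unassigned point has an estimate $c$ within distance $2r_j/5$ of the estimates of at least $\epsilon_jn$ unassigned points, assign those points to a new group with center $c$. Deactivate the points left over.
\item Apply Lemma \ref{lem:step} to each group, with its center and the parameters $\epsilon_j$ and $r_j$. Add the resulting set to $E$, deactivate the absorbed points, and give the other points their new estimates.
\end{enumerate}
The $c_l$ are the centers at stage $0$. Stage $j$ has at most $1/\epsilon_j$ groups, which bounds the number of pieces of $E$. By \eqref{eq:scales}, each piece from stage $j$ has volume at most $\epsilon_j^3v$. Hence $\vol(E)\leq v\sum_j\epsilon_j^2\leq\epsilon v$.

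Fix $\mu$. Call a point of $B(\mu,\sqrt d)$ \textit{accurate} at stage $j$ if it enters that stage active and with $\|y_i-\mu\|\leq r_j/5$. All points of the ball are accurate at stage $J$. The estimates of accurate points are within $2r_j/5$ of each other, so fewer than $\epsilon_jn$ of them are left over in step 1. A group that contains an accurate point has its center within $3r_j/5$ of $\mu$, so Lemma \ref{lem:step} applies to this group and $\mu$. The groups are disjoint. Hence, apart from at most $\epsilon_jn$ further points, each accurate point is absorbed or satisfies \eqref{eq:step} at scale $r_j$.

If $j\geq1$, a point satisfying \eqref{eq:step} is accurate at the next stage, because $r_j/10=r_{j-1}/5$. If $j=0$, it lies in a shell of the required kind. The total number of exceptions is at most $2n\sum_j\epsilon_j\leq4\epsilon n$.
\end{proof}

The conclusion holds for all centers $\mu$ at once. This is what allows a single run of MHC to compete with a union of many balls.

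\section{MHC: A Trade-off between Time and Volume}\label{sec:tradeoff}

We begin with two reductions that are shared by both learners. The first concerns generalization. Suppose that membership in a family of sets is expressed by an existential formula over the reals in which the numbers of parameters, variables and polynomial inequalities, and the degrees, are at most $N$. Then the family has VC dimension $N^{O(1)}$ \cite{GJ}. The unions in $\mathcal{U}_k$ and all the sets constructed below have such descriptions, since a semidefinite constraint $X\succeq0$ can be written as $X=LL^\top$ for some $L$. In Section \ref{sec:poly} we have $N=(2d)^{O(t)}\poly(k/\gamma)$, and in Section \ref{sec:exact} we have $N=(2d)^{\poly(\log k,1/\gamma)}$. Neither depends on $n$. With $n=N^{O(1)}/\gamma^2$ observations, the VC inequality gives, with probability at least $0.99$,
\begin{align}\label{eq:uniform}
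|\D_n(S)-\D(S)|\leq\gamma/8\qquad\text{for all these sets }S.
\end{align}
We work on this event.

The second reduction concerns the radius. Call $U\in\mathcal{U}_k$ \textit{admissible} if $\D_n(U)\geq\delta+7\gamma/8$, and let $V$ be the infimum of the volumes of admissible sets. By \eqref{eq:uniform}, $V\leq\OPT$. If the $k$ most frequent sample locations form an admissible set, we return that set, which has volume zero. Otherwise every admissible set has a ball containing two distinct sample points, so $V>0$. For the analysis, put $\eta=\gamma/1000$ and fix an admissible $U$ with
\begin{align}\label{eq:U}
\vol(U)\leq(1+\eta)V.
\end{align}

Let $R^\star$ be the largest radius in $U$, and let $\Delta$ be the largest distance between two sample points in a common ball of $U$. Some union of $k$ balls of radius $\Delta$ is admissible, so $\Delta/2\leq R^\star\leq2k\Delta$. Consider the positive numbers $\frac12\|x_i-x_j\|(1+1/d)^l$ with integers $0\leq l\leq2d\log(4k)+1$, which we call the \textit{candidate radii}. One of them, called the \textit{correct radius}, satisfies $R^\star\leq R\leq(1+1/d)R^\star$, and hence
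\begin{align}\label{eq:R}
\omega_dR^d\leq e\vol(U).
\end{align}
We run MHC once for each candidate $R$, after scaling $R$ to $\sqrt d$.

\subsection{Learning with MHC in Polynomial Time}\label{sec:poly}

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ such that, for all integers $k,t\geq1$, the volume ratio
\begin{align*}
\Gamma=\exp\big(C\,t\,(k/\gamma)^{1/t}\big)
\end{align*}
is attainable with time and sample size $(2d)^{O(t)}\poly(k/\gamma)$.
\end{theorem}

\begin{proof}
For each candidate $R$, apply Theorem \ref{thm:mhc} with $\epsilon=\gamma/(16k)$, and let $S_R=E\cup\bigcup_l\Omega_l$. Return $S_R$ for the smallest $R$ at which at least $(\delta+\gamma/8)n$ points are absorbed or lie in a shell. By \eqref{eq:uniform}, its coverage is at least $\delta$.

The correct radius passes this test. Indeed, each ball of $U$ is contained in a ball of that radius, so at most $4k\epsilon n=\gamma n/4$ sample points of $U$ are missed. Moreover, for every $R$, in the original scale,
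\begin{align*}
\vol(S_R)\leq\big(\epsilon+\epsilon^{-1}e^{3r^2/2}\big)\omega_dR^d\leq e^{2r^2}\omega_dR^d.
\end{align*}
Since $r^2\leq16C_0t(k/\gamma)^{1/t}$, the result follows from \eqref{eq:U} and \eqref{eq:R}.
\end{proof}

The ratio depends on neither $d$ nor $\delta$. If $k/\gamma\leq d^{b}$, then a constant $t>b/\zeta$ gives $\Gamma\leq\exp(d^\zeta)$ for large $d$, in polynomial time. In the normalization of \cite{GSSV}, which compares $d$-th roots of volumes, this is a factor $1+O(d^{-1+\zeta})$ against polynomially many balls, in place of $1+d^{-1/2+o(1)}$ against a constant number of them. At the other end of the range, $t=\lceil\log(k/\gamma)\rceil$ gives a ratio that is polynomial in $k/\gamma$.

\subsection{Learning with MHC without Loss of Volume}\label{sec:exact}

When $t$ is logarithmic in $k/\gamma$, MHC locates every center that still matters to within $O(\sqrt{\log(k/\gamma)})$. At this distance, a union of $k$ balls has an accurate polynomial majorant whose degree is only polylogarithmic in $k$. A linear program then removes the remaining loss.

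\begin{theorem}\label{thm:exact}
The volume ratio $\Gamma=1$ is attainable with time and sample size $(2d)^{\poly(\log k,1/\gamma)}$.
\end{theorem}

The proof is in the appendix. It uses the polynomial regression approach to agnostic learning \cite{KKMS,KOS} in its one-sided form \cite{KT}. The passage from a mean-square approximation to a one-sided one is in the spirit of \cite{Bazzi,Braverman}. We stress that the benchmark is the volume of the union, which can be much smaller than the sum of the volumes of its balls.

\subsection{Learning with Statistical Queries}\label{sec:lower}

A statistical query algorithm \cite{Kearns} does not see observations. It adaptively chooses measurable functions $\psi:\mathbb{R}^d\to[-1,1]$ and receives $\mathbb{E}_\D\psi$ up to an adversarial error bounded by a given \textit{tolerance}. The reciprocal of the squared tolerance plays the role of the sample size.

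\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\geq d_0$, let $k,t\geq1$ be integers, and let $\delta=\gamma\leq1/4$. Suppose that
\begin{align}\label{eq:Lambda}
2t+4\log\frac{4k}\gamma\ \leq\ \Lambda\ \leq\ \min\Big\{\sqrt d,\ \frac{c\,t\,(k/\gamma)^{1/t}}{\log d}\Big\}.
\end{align}
Then no algorithm making at most $\exp(d^{1/8})$ statistical queries of tolerance $d^{-t/8}$ has volume ratio $e^{\Lambda/4}$, whatever measurable sets it is allowed to return.
\end{theorem}

The proof, also in the appendix, is a hidden-direction construction in the tradition of \cite{DKS17,DKS18,DKRS}. It controls averages over subspheres by hypercontractivity, as in \cite{KR}.

To compare the three theorems, take $k=d$ and $\delta=\gamma=1/4$. Any inverse polynomial tolerance is covered by a constant $t$, for which Theorem \ref{thm:lower} forces the ratio $\exp(d^{\Omega(1/t)})$. The family of polynomial-time ratios $\exp(d^\zeta)$ in Theorem \ref{thm:poly} therefore cannot be improved to $\exp(d^{o(1)})$ by statistical queries. Next, take $t=\lfloor\log d/(3\log\log d)\rfloor$ and $\Lambda=\log^2d$. Even a polynomial ratio then requires either more than $\exp(d^{1/8})$ queries or a tolerance of $d^{-\Omega(\log d/\log\log d)}$. In this model, the quasi-polynomial complexity in Theorem \ref{thm:exact} cannot be made polynomial.

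\section{Conclusion and Future Work}\label{sec:conclusion}

We studied how closely an efficient learner can match the smallest union of $k$ balls on an arbitrary distribution. Pseudo-moments of order $2t$ give a ratio whose logarithm is $O(t(k/\gamma)^{1/t})$. For fixed slack, quasi-polynomial time removes the loss altogether. A statistical query lower bound shows that a trade-off of this form is unavoidable in that model.

Several questions remain. First, the upper and lower bounds differ by a factor $\log d$ in the logarithm of the ratio, and by a constant factor in the exponent of the running time. Second, Theorem \ref{thm:lower} concerns statistical queries only, and a reduction from a standard hardness assumption would be desirable. Third, we have not optimized the polynomial in the exponent of Theorem \ref{thm:exact}. It would be interesting to know whether time $d^{O(\log k)}$ suffices for fixed $\gamma$.

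\section*{Appendix}

Norms of functions on the sphere are taken with respect to $\sigma$. We use the hypercontractive inequality \cite{Beckner}: for $d\geq2$, $q\geq2$, and a polynomial $f$ of degree at most $l$ on $\mathbb{S}^{d-1}$,
\begin{align}\label{eq:hyper}
\|f\|_q\leq(q-1)^{l/2}\|f\|_2.
\end{align}
We also use the sub-Gaussian bound $\int e^{\sqrt d\langle\theta,u\rangle}\dd\sigma\leq e^{\|u\|^2/2}$, which follows from \eqref{eq:moments}.

\subsection*{A. Polynomial Majorants}

\begin{lemma}\label{lem:sphere}
Let $d\geq2$, let $A$ be an integer exceeding a suitable absolute constant, and let $k\leq e^A$. For $i\leq k$, let $Z_i(\theta)=b_i+\sqrt d\langle\theta,u_i\rangle$ with $|b_i|\leq A$ and $\|u_i\|\leq A$. Put $G_j=\{\theta\in\mathbb{S}^{d-1}:\max_iZ_i(\theta)\geq-j\}$. There is a nonnegative polynomial $P$ of degree at most $3A^{22}$ such that
\begin{align*}
P\geq1\text{ on }G_0\qquad\text{and}\qquad\int(P-\mathbf{1}_{G_3})_+\dd\sigma\leq e^{-A}.
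\end{align*}
\end{lemma}

\begin{proof}
We first smooth $\mathbf{1}_{G_2}$. Put $h=A^{-8}$. Let $(\theta_s)$ be the diffusion on the sphere generated by the Laplace--Beltrami operator and started at $\theta$. Let $\theta'$ be its position at time $h/(d-1)$, and put $f(\theta)=\mathbb{P}(\theta'\in G_2)$.

The process $e^{(d-1)s}(Z_i(\theta_s)-b_i)$ is a continuous martingale. Its quadratic variation at time $h/(d-1)$ is at most $2e^{2h}hA^2d/(d-1)\leq4e^{2h}hA^2$. Consequently,
\begin{align*}
Z_i(\theta')=e^{-h}Z_i(\theta)+(1-e^{-h})b_i+W_i,\qquad\mathbb{P}(|W_i|>1/2)\leq2e^{-A^6/32}.
\end{align*}
A union bound shows that $f\geq1-e^{-A^6/64}$ on $G_1$, and that $f\leq e^{-A^6/64}$ outside $G_3$.

The spherical harmonic component of $f$ of degree $l$ has $L^2$ norm at most $e^{-hl(l+d-2)/(d-1)}\leq e^{-hl}$. Let $p$ be the sum of the components of degree at most $A^{22}$. Then $\|p\|_2\leq1$, and \eqref{eq:hyper} gives
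\begin{align}\label{eq:fp}
\|f-p\|_{2+h}\leq\sum_{l>A^{22}}e^{-hl/2}\leq e^{-A^{14}/4}.
\end{align}

The polynomial $p$ may be far from $1$ at some points of $G_0$. To correct this, let
\begin{align*}
Q=\sum_{i\leq k}\big(1+Z_i/A^4\big)^{10A^5}.
\end{align*}
We have $Q\geq0$ everywhere and $Q\geq1$ on $G_0$. Since $Q\leq\sum_ie^{10A|Z_i|}$, the sub-Gaussian bound gives
\begin{align*}
\|Q\|_q\leq2k\exp(10A^2+50qA^4)\leq e^{qA^5}\qquad\text{for all }q\geq1.
\end{align*}
Outside $G_1$ we have $Q\leq ke^{-10A}$, unless some $Z_i<-A^4$. The latter event has measure at most $ke^{-(A^3-1)^2/2}$. By the Cauchy--Schwarz inequality, the integral of $Q$ outside $G_1$ is therefore at most $2e^{-9A}$. Together with the bound for $f$ on $G_1$, this yields $\int(1-f)^2Q\dd\sigma\leq3e^{-9A}$. H\"older's inequality and \eqref{eq:fp} give
\begin{align*}
\int(f-p)^2Q\dd\sigma\leq\|f-p\|_{2+h}^2\,\|Q\|_{(2+h)/h}\leq\exp(-A^{14}/2+3A^{13})\leq e^{-9A}.
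\end{align*}
Hence $\int(1-p)^2Q\dd\sigma\leq8e^{-9A}$.

Now define
\begin{align*}
P=(1+e^{-2A})\,p^2+(1+e^{2A})\,(1-p)^2Q.
\end{align*}
It is nonnegative and has the stated degree. On $G_0$, where $Q\geq1$, it is at least $(p+(1-p))^2=1$. Finally, since $0\leq f\leq1$,
\begin{align*}
\int(P-\mathbf{1}_{G_3})_+\dd\sigma\leq2\|p-f\|_2+e^{-A^6/32}+e^{-2A}+16e^{-7A}\leq e^{-A}.
\end{align*}
This proves the lemma.
\end{proof}

In the rest of Part A and in Part B, we use the parameters
\begin{align*}
\eta=\frac\gamma{1000},\quad\epsilon=\frac\eta k,\quad t=\lceil\log(1/\epsilon)\rceil,\quad r^2=C_0t\epsilon^{-1/t},\quad R_0=\sqrt d\,\epsilon^{1/d},\quad h_0=\frac{\eta R_0}d.
\end{align*}
In particular, $C_0t\leq r^2\leq eC_0t$.

\begin{lemma}\label{lem:shell}
Let $\Omega_0=\{x:|\|x\|^2-d|\leq3r^2\}$. There is an explicit linear space $\mathcal{V}_0$ of functions on $\Omega_0$, containing the constants and of dimension $(2d)^{\poly(\log k,1/\gamma)}$, with the following property. Let $F$ be a union of at most $k$ balls with centers in $B(0,7r)$ and radii in $[R_0,\sqrt d]$, and let $F^+=F+B(0,h_0)$. Then some nonnegative $P\in\mathcal{V}_0$ satisfies
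\begin{align*}
P\geq1\text{ on }F\cap\Omega_0\qquad\text{and}\qquad\int_{\Omega_0}(P-\mathbf{1}_{F^+})_+\dd x\leq\epsilon^3v.
\end{align*}
\end{lemma}

\begin{proof}
If $d<6r^2$, let $\mathcal{V}_0$ consist of the functions that are constant on the cubes of a grid of side $h_0/\sqrt d$. At most $\epsilon^{-1}O(r^3/\eta)^d$ cubes meet $\Omega_0$. The indicator of the cubes that meet $F$ has the required properties.

Suppose now that $d\geq6r^2$, and put $a=\eta/20$. Divide $\Omega_0$ into $O(r^2/\eta)$ layers of the form $\rho^2\leq\|x\|^2<\rho^2+a/6$. Let $A=\lceil C_1r^2/\eta\rceil$ for a large absolute constant $C_1$. Let $\mathcal{V}_0$ consist of the functions that, on each layer, are polynomials of degree at most $3A^{22}$ in $\theta=x/\|x\|$.

For the balls $B(\mu_i,R_i)$ of $F$, put $z_i(x)=R_i^2-\|x-\mu_i\|^2$. Fix a layer. Since $\rho^2\geq3r^2$, on this layer
\begin{align*}
|z_i(x)-z_i(\rho\theta)|\leq\frac a6\Big(1+\frac{7r}\rho\Big)\leq a.
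\end{align*}
The functions $Z_i(\theta)=1+z_i(\rho\theta)/a$ are affine on the sphere. They satisfy the hypotheses of Lemma \ref{lem:sphere}, because $\|\mu_i\|\leq7r$, $|\rho^2-d|\leq3r^2$ and $0\leq d-R_i^2\leq2\log(1/\epsilon)$.

If $x\in F$, then $\theta\in G_0$. If $\theta\in G_3$, then $z_i(x)\geq-5a=-\eta/4$ for some $i$. This implies $x\in F^+$, since $(R_i+h_0)^2-R_i^2\geq2\eta\epsilon^{2/d}\geq\eta/4$. Apply Lemma \ref{lem:sphere} on every layer and integrate in polar coordinates. The total excess is at most $e^{-A}\vol(\Omega_0)\leq e^{-A+3r^2/2}v\leq\epsilon^3v$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:exact}}

For each candidate radius, we construct a set of sufficient coverage together with an upper bound on its volume. The learner returns the set whose bound, in the original scale, is smallest.

\medskip\noindent\textit{Localization.} Apply Theorem \ref{thm:mhc}. Whenever $\|c_l-c_{l'}\|>6r$, add $\Omega_l\cap\Omega_{l'}$ to $E$ and mark its sample points as absorbed. Every point of this intersection has squared distance at most $d-6r^2$ from the midpoint of the two centers. Its volume is thus at most $e^{-3r^2}v\leq\epsilon^3v$, and afterwards $\vol(E)\leq2\epsilon v$. The guarantee of Theorem \ref{thm:mhc} now takes the following form:
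\begin{itemize}
\item[($*$)] For every $\mu$, all but at most $4\epsilon n$ of the non-absorbed points of $B(\mu,\sqrt d)$ lie in some shell, and lie only in shells whose centers are within $7r$ of $\mu$.
\end{itemize}
Let $\Omega=\bigcup_l\Omega_l$ and $\Omega_l'=\Omega_l\setminus\bigcup_{l'<l}\Omega_{l'}$. Let $\mathcal{V}$ consist of the functions that vanish outside $\Omega$ and agree on each $\Omega_l'$ with a member of $\mathcal{V}_0$ translated to $c_l$.

\medskip\noindent\textit{Estimating volumes.} For each $l$, draw $n'$ uniform points from $B(c_l,\sqrt{d+3r^2})$ and keep those in $\Omega_l'$. Give each of these auxiliary points a weight equal to the volume of that ball divided by $n'$. The resulting measure $\nu$ is an unbiased estimate of Lebesgue measure on $\Omega$. Each ball has volume at most $\poly(1/\epsilon)v$. By the VC inequality, we can therefore choose $n'=(2d)^{\poly(\log k,1/\gamma)}$ so that the weights are at most $\eta v$ and, with probability at least $0.99$,
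\begin{align}\label{eq:nu}
|\nu(S)-\vol(S\cap\Omega)|\leq\eta v
\end{align}
for all candidate radii and all sets $S$ in the family of \eqref{eq:uniform}.

\medskip\noindent\textit{The linear program.} Let $I$ index the non-absorbed points. Compute a feasible solution, optimal to within $\eta v$, of
\begin{align}\label{eq:lp}
\min_{P\in\mathcal{V}}\int P_+\dd\nu\quad\text{subject to}\quad P(x_i)\geq0\ \ (i\in I),\quad
\frac{n-|I|+\sum_{i\in I}\min\{1,P(x_i)\}}n\geq\delta+\frac{3\gamma}4.
\end{align}
The program is feasible exactly when $\mathbf{1}_\Omega$ is feasible, and otherwise we discard the radius. For the ellipsoid method, we may bound the coefficients by $\exp(\poly(d,\dim\mathcal{V}))$. The majorants of Lemma \ref{lem:shell} have representations obeying this bound, since each polynomial piece has $L^1(\sigma)$ norm at most $2$. Adding a small multiple of $\mathbf{1}_\Omega$ to a feasible point gives an interior point.

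\medskip\noindent\textit{Rounding.} For a set $G$, let $\operatorname{cov}(G)$ be the fraction of sample points that are absorbed or lie in $G$. Consider the random set that is empty with probability $\gamma/2$, and otherwise equals $\{P>u\}$ with $u$ uniform on $(0,1)$. Its expected $\operatorname{cov}$ is at least $\delta+\gamma/4$, and its expected $\nu$-measure is at most $(1-\gamma/2)\int P_+\dd\nu$. The pairs $(\operatorname{cov},\nu)$ of these sets form a finite subset of the plane. Hence a mixture of just two of them, say $G\subseteq G'$ with weights $1-\pi$ and $\pi$, satisfies both bounds. It can be found by trying all pairs.

If $G'\setminus G$ contains no auxiliary point, put $S'=G'$. Otherwise it contains $m\geq1$ of them, and their first coordinates are almost surely distinct. Partition the real line into $m$ intervals, each containing one of these coordinates. Consider the $m$ cyclic runs of $\lceil\pi m\rceil$ consecutive intervals. By averaging, some run contains the first coordinates of at least a fraction $\pi$ of the non-absorbed sample points in $G'\setminus G$. Let $S'$ consist of $G$ and the points of $G'$ whose first coordinate lies in this run. In both cases,
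\begin{align}\label{eq:rounded}
\operatorname{cov}(S')\geq\delta+\gamma/4,\qquad\nu(S')\leq(1-\gamma/2)\int P_+\dd\nu+\eta v.
\end{align}
The set $S=E\cup S'$ has a description of the size stated before \eqref{eq:uniform}, so $\D(S)\geq\delta$. By \eqref{eq:nu}, its volume is at most $\nu(S')+3\eta v$. This is the bound used to select among the radii.

\medskip\noindent\textit{The bound at the correct radius.} Enlarge every ball of $U$ of radius less than $R_0$ to radius $R_0$. This gives a set $U'=\bigcup_iB(\mu_i,R_i)$ with $\vol(U')\leq\vol(U)+k\epsilon v=\vol(U)+\eta v$. Put $U^+=U'+B(0,h_0)$.

Assign each $x\in\mathbb{R}^d$ to the first index $i$ minimizing $\|x-\mu_i\|-R_i$. By the triangle inequality, moving $x$ toward $\mu_i$ preserves this assignment. The contraction about $\mu_i$ with factor $R_i/(R_i+h_0)$ therefore maps the part of $U^+$ assigned to $i$ into the part of $U'$ assigned to $i$. It follows that
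\begin{align}\label{eq:enlarge}
\vol(U^+)\leq(1+\eta/d)^d\vol(U')\leq e^\eta(\vol(U)+\eta v).
\end{align}

On each $\Omega_l'$, apply Lemma \ref{lem:shell} to those balls of $U'$ whose centers lie within $7r$ of $c_l$, using the zero function if there are none. Together these pieces define a nonnegative $P^\star\in\mathcal{V}$. By ($*$), we have $P^\star\geq1$ at all but at most $4\eta n$ of the non-absorbed sample points of $U$. Since $U$ is admissible, $P^\star$ is feasible for \eqref{eq:lp}.

Furthermore, $\int(P^\star-\mathbf{1}_{U^+})_+\dd x\leq\epsilon^2v$, and $P^\star$ does not depend on the auxiliary points. By Markov's inequality, the same integral with respect to $\nu$ is at most $\eta v$ with probability at least $0.99$. Since $U^+\in\mathcal{U}_k$, inequality \eqref{eq:nu} shows that the computed solution satisfies $\int P_+\dd\nu\leq\vol(U^+)+3\eta v$. Combining this with \eqref{eq:rounded}, \eqref{eq:enlarge}, \eqref{eq:R} and \eqref{eq:U}, we obtain
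\begin{align*}
\nu(S')+3\eta v\leq(1-\gamma/2)\vol(U^+)+7\eta v\leq(1-\gamma/2+25\eta)\vol(U)\leq V\leq\OPT.
\end{align*}
The total failure probability is at most $0.03$. \qed

\subsection*{C. Proof of Theorem \ref{thm:lower}}

Throughout, $d$ is sufficiently large. Put $a=\sqrt{\Lambda/d}$. For a unit vector $u$, let $\sigma_u$ be the uniform distribution on $\{\theta\in\mathbb{S}^{d-1}:\langle\theta,u\rangle=a\}$. By the Funk--Hecke formula and the Laplace representation of the Gegenbauer polynomials \cite{AH}, every spherical harmonic $Y$ of degree $l$ satisfies
\begin{align*}
\int Y\dd\sigma_u=g_lY(u),\qquad g_l=\mathbb{E}\big(a+\mathrm{i}\sqrt{1-a^2}\,\xi\big)^l,
\end{align*}
where $\xi$ is one coordinate of a uniform point on $\mathbb{S}^{d-2}$. The numbers $\bar g_l=\mathbb{E}(a^2+(1-a^2)\xi^2)^{l/2}$ are nonincreasing in $l$. Jensen's and Minkowski's inequalities, with \eqref{eq:moments}, give
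\begin{align}\label{eq:gl}
|g_l|\leq\bar g_l\leq\Big(\frac{\Lambda+2l}d\Big)^{l/2}.
\end{align}

\medskip\noindent\textit{The hard distributions.} Draw $u_1,\dots,u_k$ independently from $\sigma$. Let $(Y_{l,m})_m$ be an orthonormal basis of the harmonics of degree $l$, and define
\begin{align*}
\bar\sigma=\frac1k\sum_{j=1}^k\sigma_{u_j},\qquad
q=\sum_{l=1}^tg_l\sum_m\Big(\frac1k\sum_{j=1}^kY_{l,m}(u_j)\Big)Y_{l,m},\qquad
w=1-2\gamma-2\gamma q.
\end{align*}
The function $w$ has integral $1-2\gamma$. Let $\widetilde w$ be its positive part, rescaled to have the same integral. Let $\D$ be the law of $\rho\theta$, where $\theta$ has the distribution $2\gamma\bar\sigma+\widetilde w\sigma$, and $\rho$ is independent of $\theta$ and distributed as the norm of a uniform point of the unit ball.

If $\langle\theta,u_j\rangle=a$ and $0\leq\rho\leq1$, then $\|\rho\theta-au_j\|^2=\rho^2-2\rho a^2+a^2\leq1-a^2$. The $k$ balls $B(au_j,\sqrt{1-a^2})$ therefore cover mass at least $2\gamma=\delta+\gamma$, so
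\begin{align}\label{eq:opt}
\OPT\leq k\,\omega_d\,e^{-\Lambda/2}.
\end{align}

\medskip\noindent\textit{The effect of taking the positive part.} For $l\leq t$, the harmonics of degree $l$ span a space of dimension at most $(2d)^l/l!$, and \eqref{eq:gl} gives $g_l^2\leq(2\Lambda/d)^l$. For fixed $l\geq1$ and $m$, the variables $Y_{l,m}(u_j)$ are independent, with mean zero and variance one. Hence, by \eqref{eq:Lambda},
\begin{align*}
\mathbb{E}\|q\|_2^2\leq\frac1k\sum_{l=1}^t\frac{(4\Lambda)^l}{l!}\leq\frac1k\Big(\frac{4e\Lambda}t\Big)^t\leq\frac1\gamma\Big(\frac{4ec}{\log d}\Big)^t.
\end{align*}
For a small enough $c$, Markov's inequality and \eqref{eq:hyper} show that $\|4\gamma q\|_{\log d}\leq\sqrt\gamma\,e^{-t}$ with probability at least $0.9$. The negative part of $w$ satisfies $w_-\leq(2\gamma q-1/2)_+\leq|4\gamma q|^{\log d}$. On this event, therefore,
\begin{align}\label{eq:positive}
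\|\widetilde w-w\|_1\leq2\|w_-\|_1\leq2\gamma d^{-t}.
\end{align}

\medskip\noindent\textit{A single query.} Let $\D_0$ be the uniform distribution on the unit ball. Fix $\psi:\mathbb{R}^d\to[-1,1]$, and let $\psi_l$ be the harmonic components of $\theta\mapsto\mathbb{E}_\rho\psi(\rho\theta)$. The polynomial $q$ was chosen to cancel the degrees $1,\dots,t$ of $\bar\sigma$. Thus, almost surely,
\begin{align}\label{eq:query}
|\mathbb{E}_\D\psi-\mathbb{E}_{\D_0}\psi|\leq2\gamma\Big|\frac1k\sum_{j=1}^k\sum_{l>t}g_l\psi_l(u_j)\Big|+\|\widetilde w-w\|_1.
\end{align}
Put $l_0=\lfloor\sqrt d\rfloor$, which exceeds $t$, and $p=d^{1/8}$. Write the average in \eqref{eq:query} as $X_1+X_2$, where $X_1$ collects the degrees $t<l\leq l_0$ and $X_2$ the degrees $l>l_0$. Minkowski's inequality, \eqref{eq:hyper} and \eqref{eq:gl} give
\begin{align*}
(\mathbb{E}|X_1|^p)^{1/p}\leq\sum_{l>t}\big(3d^{-3/8}\big)^{l/2}\leq d^{-t/6}.
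\end{align*}
Orthogonality and the monotonicity of $\bar g_l$ give $(\mathbb{E}X_2^2)^{1/2}\leq\bar g_{l_0}\leq d^{-l_0/5}$. By Markov's inequality, each of $|X_1|$ and $|X_2|$ exceeds $d^{-t/8}/8$ with probability at most $e^{-2p}$. If neither does and \eqref{eq:positive} holds, then
\begin{align}\label{eq:close}
|\mathbb{E}_\D\psi-\mathbb{E}_{\D_0}\psi|\leq\gamma d^{-t/8}.
\end{align}

\medskip\noindent\textit{Conclusion.} Run the algorithm with exact answers for $\D_0$. Its queries and its output $S$ are independent of $u_1,\dots,u_k$. With probability at least $0.9-2(e^p+1)e^{-2p}\geq0.8$, inequality \eqref{eq:close} holds for all its queries and also for $\mathbf{1}_S$. In that case the answers are legal for $\D$, and $\D(S)\leq\vol(S)/\omega_d+\gamma/2$. If $\D(S)\geq\delta=\gamma$, then \eqref{eq:Lambda} and \eqref{eq:opt} give
\begin{align*}
\vol(S)\geq\gamma\omega_d/2>k\,\omega_d\,e^{-\Lambda/4}\geq e^{\Lambda/4}\,\OPT.
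\end{align*}
By averaging, there is a fixed choice of $u_1,\dots,u_k$ for which the algorithm fails with probability at least $0.8$ against the oracle that returns the answer for $\D_0$ whenever it is legal. \qed

\end{document}
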